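# How much shaking does splitting need? Cost bounds for smooth convex Gaussian rare events

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting with Gaussian shaking transformations, also known as subset simulation, is commonly expected to estimate a probability $p$ at a cost polynomial in $\ell=\log(1/p)$. We test this expectation in the small-noise limit, for a smooth concave level function on a Gaussian space of finite or infinite dimension. We show that it fails for short chains unless the most likely points of the intermediate events lie on one ray.

Outside that case, consider schemes with deterministic tuning, order $\ell$ levels and $m\lesssim\sqrt{\ell/\log\ell}$ shakes per level. The least work needed to estimate the probabilities of all levels is $p^{-\Theta(1/m^2)}$. For fixed $m$, an exponential lower bound also holds with adaptive quantile levels, provided the step sizes are deterministic and at least of order $\ell^{-1/2}$. In contrast, a sequential variant of the one-path method reaches relative error $\varepsilon$ with $O(\ell^2/\varepsilon^2)$ evaluations. The results apply to basket and Asian put options, including models driven by fractional Brownian motion.

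**Key words:** rare event, splitting, subset simulation, interacting particle systems, Markov chains, Gaussian measures, small noise, deep out-of-the-money options

**AMS subject classifications:** 65C05, 65C35, 65C40, 60G15

## 1 Introduction

Stress tests and deep out-of-the-money contracts involve probabilities too small for crude Monte Carlo simulation, whose cost is of order $1/p$. Splitting replaces the rare event by about $\ell=\log(1/p)$ nested events. Given independent samples from each conditional law, it needs of order $\ell^2$ of them. Such samples are not available, so one uses Markov chains, usually very short ones. This paper studies the price of that substitution.

### 1.1 Splitting and Shaking in Finance

Gobet and Liu [GL15] move a Gaussian path $x$ by the *shaker* $x\mapsto\rho x+\sqrt{1-\rho^2}X'$, and reject the move if it leaves the current event. Their interacting particle system (IPS) runs many short chains at each level. Their parallel one-path method (POP) runs a single long chain.

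Agarwal, De Marco, Gobet and Liu [ADGL17] apply both methods to financial risks. In their experiments POP is the more accurate, and the best shaker becomes slighter as the event becomes rarer, at a roughly constant rejection rate. Their convergence results for shaking with rejection are finite-dimensional and do not track the dependence on $p$. They leave open the infinite-dimensional analysis and the choice of intermediate events.

### 1.2 Complexity Results in Literature

The same algorithm is standard in reliability engineering under the name of subset simulation [AB01, PBZS15], typically with chains of ten states. Its cost is usually quoted as $\ell^r$ with $2\le r\le3$. This estimate rests on treating the correlation between samples as a constant [AB01, BZ15].

Breitung [Bre17] gives numerical examples in which the geometry of the level function misleads the algorithm. The analysis in [CMFG12] concerns a fixed event and many particles. Cérou, Martel and Rousset [CMR22] compute the small-noise variance of a different algorithm, which branches diffusion trajectories and makes no Metropolis moves.

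Le Fay, Chopin and Vihola [LCV26] give general finite-sample bounds. With $n$ levels, the particle method needs of order $n^2/\varepsilon^2$ mixing times. The waste-free method of [DC22], which keeps all states of the chains, needs of order $n^3/\varepsilon^2$ relaxation times. They also show that $n^2/\varepsilon^2$ relaxation times are necessary for some kernels. In our setting, the number of levels and the relaxation time are both of order $\ell$, so these upper bounds give $\ell^3$ at best. They do not cover chains shorter than the relaxation time.

If the most likely point of the event is known, importance sampling can be cheaper than splitting; see [WKT26]. Our subject is splitting, which only evaluates the level function.

### 1.3 Our Contributions

We consider a concave level function with Lipschitz derivative, in the small-noise limit. Every conditional law is then log-concave, so there are no hidden modes. We prove three things.

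- **A lower bound.** Suppose the most likely points of the levels do not lie on one ray. A deterministically tuned scheme with $T$ successive shakes needs work of order at least $\exp(c\min(\ell,\ell^3/T^2))$ to be accurate at all its levels. This holds for every choice of levels and shaking parameters, and the geometric condition is necessary. A version holds for adaptive levels with chains of fixed length.
- **A matching upper bound.** With $m$ shakes per level, $C\ell^2e^{C\ell/m^2}$ particles suffice. The critical chain length for polynomial cost is therefore $\sqrt{\ell/\log\ell}$, far below the relaxation time.
- **The ideal cost for one path.** One chain per level, started from a uniformly chosen survivor, costs $O(\ell^2/\varepsilon^2)$. This is the order achieved with independent exact samples.

The lower bound comes from a lag. Read backwards, the ancestral lines that carry the expectation of the estimator are pulled towards the origin and pushed along the normal to the boundary. At a most likely point these two directions are collinear. An ancestral line can thus follow a turning curve of such points only by staying away from it, in a region that few particles visit.

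We use several known ideas:

- Time reversal identifies the dominant paths, as in [Jar06]; see also [CD18].
- The martingale decomposition is that of [Del04].
- The passage from isoperimetry to conductance and spectral profiles follows [LS93, GMT06, ALPW24].
- Guo, Tao and Chen [GTC25] control annealing by the transport speed of the target laws.

Our main new estimates are Lemma 2 and inequality (A.9).

### 1.4 Organization

Section 2 defines the schemes and states the results. Section 3 verifies the assumptions for two options, and Section 4 concludes. The proofs are in Appendix A.

## 2 Main Results

Let $X$ have a centered Gaussian law $\gamma$ with full support on a separable Banach space $(E,\|\cdot\|)$. Let $(H,|\cdot|)$ be its Cameron–Martin space. We use the continuous embeddings $E^*\subset H\subset E$. Thus $\xi(h)=\langle\xi,h\rangle$ and $\xi(X)\sim\mathcal N(0,|\xi|^2)$ for $\xi\in E^*$ and $h\in H$. See [Bog98] for standard facts on Gaussian measures.

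**Assumption 1.** *The level function $G:E\to\mathbb R$ is concave, its Fréchet derivative $DG:E\to E^*$ is Lipschitz, $G(0)=0$ and $\sup G>1$.*

The noise level is $1/b$, with $b\to\infty$. Set
$$A(r):=\{x:G(x/b)>r\},\qquad p(r):=\gamma(A(r)),\qquad \pi^r:=\gamma(\cdot\mid A(r)).$$
The rare event is $A(1)$, and $p:=p(1)$. For $r\in[0,1]$, the *design point* $h(r)$ is the element of least norm in $\{h\in H:G(h)\ge r\}$. Lemma 1 below gives $\log(1/p)\sim b^2|h(1)|^2/2$.

**Assumption 2.** *The points $h(r)$, $0\le r\le1$, do not all lie on one half-line from the origin.*

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $G$ and $\gamma$, and $b$ is larger than such a constant.

### 2.1 Splitting Schemes Based on Shaking Transformations

For $\rho\in(-1,1)$ write $\theta=\sqrt{1-\rho^2}$. Let $P_\rho(x,\cdot)$ be the law of $\rho x+\theta X'$, where $X'$ is an independent copy of $X$. A *scheme* consists of the following deterministic data, which may depend on $b$, $G$ and $\gamma$:

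- levels $0\le r_1\le\dots\le r_n=1$ and an initial sample size $N_0$;
- for each $1\le k<n$, a parameter $\rho_k$, a number of chains $N_k\ge1$, a length $m_k\ge1$ and a non-empty set $R_k\subset\{0,\dots,m_k\}$.

Write $A_k,p_k,\pi_k$ for $A(r_k),p(r_k),\pi^{r_k}$. By convention $r_0=0$, $A_0=E$, $p_0=1$ and $\pi_0=\gamma$. The shaker with rejection,
$$M_k(x,dy):=\mathbf 1_{A_k}(y)P_{\rho_k}(x,dy)+P_{\rho_k}(x,E\setminus A_k)\,\delta_x(dy),$$
is reversible for $\pi_k$.

**Stage 0.** Draw and retain $N_0$ independent copies of $X$. Set $Z_0=1$.

**Selection at level $k$.** The *survivors* are the retained states of stage $k-1$ that lie in $A_k$. Let $Z_k$ be $Z_{k-1}$ times their proportion. If there are none, stop and set all later $Z_j$ to zero.

**Stage $k<n$.** Draw $N_k$ seeds independently and uniformly among the survivors. From each seed, run $m_k$ steps of $M_k$ and retain the states whose index is in $R_k$.

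Each $Z_k$ is an unbiased estimator of $p_k$. The *depth* and the *work* of the scheme are
$$T:=\sum_{k=1}^{n-1}m_k,\qquad W:=N_0+\sum_{k=1}^{n-1}N_km_k .$$
The IPS method has $R_k=\{m_k\}$. Subset simulation retains all states. A one-path method has $N_k=1$ for $k\ge1$.

### 2.2 Lower Bound for Short Chains

**Theorem 1.** *Under Assumptions 1 and 2, every scheme satisfies, with $D:=\min(b^2,b^6/T^2)$,*
$$\mathbb P\big(Z_k\ge e^{-cD}p_k\ \text{ for all }k\le n\big)\le CWe^{-cD}.\tag{2.1}$$
*If moreover $N_k>n$ for all $0\le k<n$, then the final estimator satisfies*
$$\mathbb E[Z_n^2]\ge c\,p^2e^{cD}/W^3.\tag{2.2}$$

With $O(b^2)$ levels and chains of bounded length, $D$ is of order $b^2$. Unless the work is at least a fixed power of $1/p$, some level is then underestimated by a power of $p$, with probability tending to one.

Assumption 2 cannot be removed.

**Proposition 2.** *Suppose Assumption 1 holds and Assumption 2 fails. For each $\delta>0$, there is an IPS scheme with a fixed number of levels, one shake per level and $\lceil e^{\delta b^2}\rceil$ particles, such that $\max_k|Z_k/p_k-1|\to0$ in probability.*

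A diagonal argument gives the following dichotomy under Assumption 1. Schemes of depth $O(\log(1/p))$ can be consistent at all their levels with work $p^{-o(1)}$ if and only if the design points are aligned.

### 2.3 Upper Bounds for IPS and One-Path Methods

In this subsection we use the tuning
$$n=\lceil b^2\rceil,\qquad r_k=k/n,\qquad \rho_k=\sqrt{1-b^{-2}},\qquad m_k=m .\tag{2.3}$$

**Theorem 3.** *Under Assumption 1, the IPS scheme (2.3) with $N$ particles satisfies, for all $m\ge1$ and $\varepsilon\in(0,1]$,*
$$\mathbb P\Big(\max_{k\le n}|Z_k/p_k-1|>\varepsilon\Big)\le\frac{Cb^4\,e^{Cb^2/m^2}}{N\varepsilon^2}.$$

Call a scheme *accurate* if $\max_k|Z_k/p_k-1|\le1/2$ with probability at least $1/2$. Let $W^*(m)$ be the least work of an accurate scheme with $\lceil b^2\rceil$ levels and chains of length $m$, all other parameters being free. Theorems 1 and 3 give the following.

**Corollary 1.** *Under Assumptions 1 and 2,*
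$$c\,e^{cb^2/m^2}\le W^*(m)\le Cmb^6e^{Cb^2/m^2}.$$
*In particular, $W^*(m)=p^{-\Theta(1/m^2)}$ uniformly for $1\le m\le b/\sqrt{\log b}$.*

**Theorem 4.** *Under Assumption 1, use (2.3) with $N_0=m$, $N_k=1$ and $R_k=\{1,\dots,m\}$. For $\varepsilon\in(0,1]$,*
$$\mathbb P\big(|Z_n/p-1|>\varepsilon\big)\le\frac{Cb^2}{m\varepsilon^2}.\tag{2.4}$$
*Hence work $O(\varepsilon^{-2}\log^2(1/p))$ gives relative error at most $\varepsilon$ with probability at least $3/4$.*

*Further, let $\Phi\in\mathbf L_2(\pi_n)$. Let $\hat\Phi$ be its average over $m$ more shakes with rejection in $A_n$, started from a uniformly chosen final survivor. Then*
$$\mathbb P\Big(|\hat\Phi-\pi_n(\Phi)|>\varepsilon\sqrt{\mathrm{Var}_{\pi_n}(\Phi)}\ \text{ or }\ Z_n=0\Big)\le\frac{Cb^2}{m\varepsilon^2}.\tag{2.5}$$

**Remark 2.1.** The POP method of [GL15] starts each chain at the first survivor, which allows parallel execution. Theorem 4 uses a uniformly chosen survivor, so the levels are run in sequence. We make no claim for the first-survivor rule.

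**Remark 2.2.** The proof shows that under (2.3) the acceptance probability is bounded below uniformly in the state. This is condition (2.15) of [ADGL17]. It also shows that the spectral gap is at least $c/b^2$, including in infinite dimension.

### 2.4 Adaptive Levels

Fix $\alpha\in(0,1/2)$, a length $m$, a non-empty set $R\subset\{0,\dots,m\}$ and $\theta_0>0$. Each stage retains $N|R|$ states, coming from $N$ chains when $k\ge1$. We assume that $\alpha N|R|$ is an integer.

The survivors are now the proportion $\alpha$ of retained states with the largest values of $G(\cdot/b)$, ties being broken arbitrarily. The level $\hat r_k$ is the smallest of their values, and $\alpha^k$ is the estimate of $p(\hat r_k)$. Seeds are drawn as before. If $\alpha|R|=1$, one may instead use each survivor once, as in [AB01].

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and the $\rho_k$ are deterministic with $\sqrt{1-\rho_k^2}\ge\theta_0/b$. Let $n$ be the largest integer with $\alpha^n\ge2p$. There are $\varepsilon,c>0$, depending also on $\alpha,m,\theta_0$, such that for large $b$*
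$$\mathbb P\big(|p(\hat r_k)/\alpha^k-1|\le\varepsilon\ \text{ for all }1\le k\le n\big)\le Ne^{-cb^2}.$$

## 3 Applications

Let $\omega$ be a probability measure on a set of assets or dates, and let $\kappa>0$. Put
$$G(y):=-\frac1\kappa\log\int e^{y_t}\,\omega(dt).$$
Then $A(1)=\{x:\int e^{x_t/b}\omega(dt)<e^{-\kappa}\}$ is the exercise region of a put on an average of lognormal prices.

The function $G$ is concave. Its derivative is $DG(y)=-\omega_y/\kappa$, where $\omega_y$ is the probability measure proportional to $e^y\omega$. This derivative is Lipschitz for the supremum norm, and $\sup G=\infty$ in both examples below. So Assumption 1 holds.

Suppose Assumption 2 fails. By Lemma 1, $\omega_{h(r)}$ is proportional to $\omega$, so $h(r)$ is constant $\omega$-almost everywhere. Also $h(r)$ is a multiple of
$$k(t):=\mathrm{Cov}\Big(X_t,\int X_s\,\omega(ds)\Big).$$
Hence Assumption 2 holds whenever $k$ is not $\omega$-almost everywhere constant.

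### 3.1 Out-of-the-Money Basket Options

Take $E=\mathbb R^d$, an invertible covariance matrix $\Sigma$ and positive weights $\omega$. All our lower and upper bounds apply unless the vector $\Sigma\omega$ has equal entries.

The example in [ADGL17, Section 3.4] has volatilities $0.25$ and $0.225$ and correlation $0.9$. There $\Sigma_{11}>\Sigma_{12}=\Sigma_{22}$, so Assumption 2 holds for all positive weights.

The relative sensitivities in [ADGL17, Proposition 1] are conditional expectations of Malliavin weights. Inequality (2.5) applies to them and requires one more chain.

### 3.2 Asian Options Driven by Fractional Brownian Motion

Let $X$ be a fractional Brownian motion with any Hurst exponent, on the space of continuous functions on $[0,1]$ that vanish at $0$. Let $\omega$ be Lebesgue measure. The function $k$ is continuous, vanishes at $0$ and has positive integral, so Assumption 2 holds.

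As the volatility tends to zero, an accurate IPS scheme with $O(\log(1/p))$ levels and one shake per level therefore costs a power of $1/p$. The one-path scheme costs $O(\log^2(1/p))$. Both statements concern the continuous-time model and count evaluations of $G$.

## 4 Conclusion

For smooth convex Gaussian events in small noise, the cost of splitting depends on how the work is divided between the number of chains and their length. When the design points turn, short chains need exponentially many particles, while one long chain attains the ideal order. This gives asymptotic support to the preference for one-path methods in [ADGL17]. It also gives a criterion for choosing intermediate events when chains are short: their design points should be aligned.

The constants in the two exponents of Corollary 1 are not matched. Non-concave level functions and shaking parameters chosen during the run are not covered.

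## References

[AB01] S.-K. Au and J.L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. *Probab. Eng. Mech.*, 16(4):263–277, 2001.

[ADGL17] A. Agarwal, S. De Marco, E. Gobet, and G. Liu. Rare event simulation related to financial risks: efficient estimation and sensitivity analysis. Preprint, December 2017.

[ALPW24] C. Andrieu, A. Lee, S. Power, and A.Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 34(4), 2024.

[BL96] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123:259–281, 1996.

[Bog98] V.I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[Bre17] K. Breitung. The geometry of limit state function graphs and subset simulation. arXiv:1705.04453, 2017.

[BZ15] J.L. Beck and K.M. Zuev. Rare event simulation. arXiv:1508.05047, 2015.

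[CD18] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28(2):1099–1135, 2018.

[CMFG12] F. Cérou, P. Del Moral, T. Furon, and A. Guyader. Sequential Monte Carlo for rare event estimation. *Stat. Comput.*, 22(3):795–808, 2012.

[CMR22] F. Cérou, S. Martel, and M. Rousset. Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics. arXiv:2212.04750, 2022.

[DC22] H.-D. Dau and N. Chopin. Waste-free sequential Monte Carlo. *J. R. Stat. Soc. B*, 84(1):114–148, 2022.

[Del04] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[GL15] E. Gobet and G. Liu. Rare event simulation using reversible shaking transformations. *SIAM J. Sci. Comput.*, 37(5):A2295–A2316, 2015.

[GMT06] S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 11:1–26, 2006.

[GTC25] W. Guo, M. Tao, and Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. In *ICLR*, 2025.

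[Jar06] C. Jarzynski. Rare events and the convergence of exponentially averaged work values. *Phys. Rev. E*, 73:046105, 2006.

[LCV26] Y. Le Fay, N. Chopin, and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.

[LS93] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4(4):359–412, 1993.

[PBZS15] I. Papaioannou, W. Betz, K. Zwirglmaier, and D. Straub. MCMC algorithms for subset simulation. *Probab. Eng. Mech.*, 41:89–103, 2015.

[WKT26] Q. Wang, A. Katsevich, and S. Tong. Geometry-informed importance sampling for rare events. arXiv:2610.27442, 2026.

## A Proofs

Let $\Psi$ be the standard normal tail function and $L$ a Lipschitz constant of $DG$. We repeatedly use
$$-\tfrac L2\|z\|^2\le G(y+z)-G(y)-DG(y)z\le0 .\tag{A.1}$$
Since $H$ is dense in $E$, we can fix $g_0\in H$ with $\varepsilon_0:=G(g_0)-1>0$.

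### A.1 Design Points and Conditional Laws

**Lemma 1.** *Let $r\in[0,1]$, $\xi(r):=DG(h(r))$ and $\beta:=b|h(r)|$.*

*(a) We have $G(h(r))=r$, $|\xi(r)|\ge c$ and $cr\le|h(r)|\le Cr$. With $w(r):=\xi(r)/|\xi(r)|$, we have $h(r)=|h(r)|\,w(r)$. The maps $h:[0,1]\to H$ and $w:[0,1]\to E^*$ are Lipschitz.*

*(b) We have $A(r)\subset\{x:w(r)(x)>\beta\}$ and $c\Psi(\beta)\le p(r)\le\Psi(\beta)$. For $u\ge0$,*
$$\pi^r\big(\|x-bh(r)\|>u\big)\le Ce^{-cu^2}.\tag{A.2}$$

*(c) The function $p(\cdot)$ is log-concave and continuous on $(-\infty,\sup G)$, and $p(0)\to1/2$. If $r\le r'\le\min(1,r+b^{-2})$, then $p(r')\ge c\,p(r)$.*

*Proof.* (a) Write $h,\xi$ for $h(r),\xi(r)$. Minimality gives $G(h)=r$ and $|h|\le|g_0|$. By (A.1), $\xi(g_0-h)\ge\varepsilon_0$, so $|\xi|\ge c$. The multiplier rule gives $h=\lambda\xi$ with $\lambda=|h|/|\xi|$. Also $r\le DG(0)h\le C|h|$.

Take two levels $r,r'$, labelled so that $\lambda\ge\lambda'$. Concavity gives $\langle\xi-\xi',h-h'\rangle\le0$ and $\langle\xi,h-h'\rangle\le r-r'$. Hence
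$$|h-h'|^2=\lambda'\langle\xi-\xi',h-h'\rangle+(\lambda-\lambda')\langle\xi,h-h'\rangle\le(\lambda-\lambda')|r-r'| .$$
The formula for $\lambda$ gives $\lambda-\lambda'\le C|h-h'|$. So $h$ is Lipschitz, and then so is $w$.

(b) The inclusion follows from (A.1). Write $X=z+tw$, where $t=w(X)$ is independent of $z$. By Fernique's theorem, $\|z\|$ has Gaussian tails, uniformly in $r$. Choose $C_0$ with $\mathbb P(\|z\|\le C_0)\ge1/2$.

By (A.1), for a large constant $C'$ the event
$$\big\{\|z\|\le C_0,\quad C'/b\le t-\beta\le C'/b+1/(1+\beta)\big\}$$
is contained in $A(r)$. Its probability is at least $c\Psi(\beta)$, because $\beta\le Cb$. It follows that $\pi^r\le C\gamma(\cdot\mid t>\beta)$. Under the latter law, both terms of $X-bh=z+(t-\beta)w$ have Gaussian tails. This proves (A.2).

(c) Log-concavity of $\gamma$ and concavity of $G$ make $p(\cdot)$ log-concave. It is positive below $\sup G$, hence continuous there. Since $bG(X/b)\to DG(0)X$, we get $p(0)\to1/2$. Finally, $\beta$ changes by at most $C/b$ between $r$ and $r'$, so (b) gives the last claim. $\square$

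By Fernique's theorem, (A.2) also holds for $\pi_0=\gamma$, with center $h(r_0)=0$.

### A.2 Ancestral Lines and Martingales

Let $\mathcal F_k$ be the history up to the end of stage $k$. Let $\eta_k$ be the empirical law of the retained states of that stage, and $\mu_k$ the empirical law of the survivors at level $k$. Put $K_k:=|R_k|^{-1}\sum_{j\in R_k}M_k^j$. Any expression containing the factor $Z_k$ is zero after extinction. By construction,
$$\mathbb E[Z_k\eta_k(g)\mid\mathcal F_{k-1}]=Z_k\mu_k(K_kg)=Z_{k-1}\eta_{k-1}(\mathbf 1_{A_k}K_kg).\tag{A.3}$$
By induction,
$$\mathbb E[Z_k\mu_k(g)]=\mathbb E[Z_k\eta_k(g)]=p_k\pi_k(g).\tag{A.4}$$

Fix $l\le n$. A survivor $x_l$ at level $l$ descends from seeds $x_1,\dots,x_{l-1}$. Its *line* consists of the state $x_1$ at stage $0$ and, for each $1\le k<l$, the piece of chain from $x_k$ to $x_{k+1}$ at stage $k$.

Apply (A.3) to functions of lines, and reverse each kernel in turn. For $\varphi\ge0$ this gives
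$$\mathbb E\big[Z_l\times(\text{average of }\varphi\text{ over the lines of the survivors})\big]=p_l\,\overleftarrow{\mathbb E}[\varphi].\tag{A.5}$$
Under $\overleftarrow{\mathbb P}$, we draw $x_l\sim\pi_l$ and obtain $x_k$ from $x_{k+1}$ by $j_k$ steps of $M_k$. The $j_k$ are independent and uniform on $R_k$.

Put $q_k:=p_{k+1}/p_k$ and define, backwards from $u_l:=1$,
$$f_k:=\mathbf 1_{A_{k+1}}u_{k+1}/q_k,\qquad u_k:=K_kf_k .$$
Under $\overleftarrow{\mathbb P}$, the laws of $x_{k+1}$ and $x_k$ are $f_k\pi_k$ and $u_k\pi_k$. By (A.3),
$$\mathcal M_k:=(Z_k/p_k)\,\eta_k(f_k),\qquad 0\le k<l,\qquad \mathcal M_{-1}:=1,$$
is a martingale, and $\mathcal M_{l-1}=Z_l/p_l$.

Let $\sigma_k^2$ be the variance of the average of $f_k$ over the retained states of one stationary chain, and let $\sigma_0^2:=\mathrm{Var}_\gamma(f_0)$. Given $\mathcal F_{k-1}$, the chains of stage $k$ are independent and identically distributed. Bound the conditional variance of each chain average by its mean square deviation from $1$, and use (A.4). We obtain
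$$\mathbb E\big[\mathbf 1_{\{Z_k\le5p_k\}}(\mathcal M_k-\mathcal M_{k-1})^2\big]\le5\sigma_k^2/N_k.\tag{A.6}$$
The indicator is $\mathcal F_{k-1}$-measurable. We write $\widetilde{\mathcal M}$ for the martingale that starts at $1$ and has these truncated increments.

### A.3 Proof of Theorem 1

By Assumption 2 and continuity, there are $0<r_*<r^*<1$ with $w(r_*)\ne w(r^*)$.

**Lemma 2.** *Given $c_0,C_1>0$, there are $c_1,\kappa_1,\Delta_1>0$ with the following property. Let $r_*\le r<r'=r+\Delta\le r^*$, with $\Delta\le\Delta_1$ and $|w(r')-w(r)|\ge c_0\Delta$. Put*
$$B:=\{x:\|x-bh(r)\|<C_1\Delta b\}.$$
*Let $Y_0,\dots,Y_t$ be obtained by $t\le c_1b^2$ shakes with rejection, with any deterministic parameters in $(-1,1)$ and levels in $[r,r']$. If $\|Y_0-bh(r')\|\le\kappa_1\Delta b$, then*
$$\mathbb P\big(Y_0,\dots,Y_t\in B,\ \|Y_t-bh(r)\|\le\kappa_1\Delta b\big)\le\exp\big(-c_1\Delta^2b^2+te^{-c_1\Delta^2b^2}\big).$$

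*Proof.* **Step 1: two directions.** Write $h,w,h',w'$ for the values at $r$ and $r'$. Let $e:=(w'-w)/\Delta$. Then $|e|\ge c_0$, $\|e\|_{E^*}\le C$, and
$$\langle e,w\rangle=-\frac{|w'-w|^2}{2\Delta}=O(\Delta),\qquad e(h'-h)=(|h|+|h'|)\frac{|w'-w|^2}{2\Delta}\ge c\Delta .$$
Set
$$v:=e+\Lambda\Delta w,\qquad u:=e-\Lambda\Delta w.$$
We choose a large constant $\tau_0$, then a large $\Lambda$, and then a small $\Delta_1$. Since $\Lambda\Delta$ is small, $|v|$ is bounded below and the $E^*$-norms of $u,v$ are bounded above, independently of $\tau_0$ and $\Lambda$. These choices ensure:

1. $G(\cdot/b)$ is nondecreasing along $x+\tau v$, for $x\in B$ and $0\le\tau\le\tau_0\Delta b$.
2. $v(h)\ge0$, and $u(x)\le-4\Delta b$ for $x\in B$.
3. $u(h')-u(h)\ge c\Delta$.

For property 1, note that on those segments $DG(\cdot/b)v=|\xi(r)|\Lambda\Delta+O((1+\tau_0)\Delta)$. For property 2, use $|h|\ge cr_*$ together with $v(h)=|h|\Lambda\Delta+O(\Delta)$ and $u(x/b)=-|h|\Lambda\Delta+O(\Delta)$. For property 3, replacing $e$ by $u$ changes the difference by $O(\Lambda\Delta^2)$.

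**Step 2: a monotone acceptance set.** Consider one shake from $x\in B$, with acceptance set $A$ and proposal $y=\rho x+\theta X'$. The open set
$$A^\uparrow:=(A\cap B)+\mathbb R_+v$$
is increasing in the direction $v$.

Suppose $y\in A^\uparrow\setminus A$. By property 1, $y=x_0+\tau v$ with $x_0\in B$ and $\tau>\tau_0\Delta b$. Therefore
$$v(y)\ge b\,v(h)+(c\tau_0-C)\Delta b.$$
On the other hand, $v(\rho x)\le b\,v(h)+C\Delta b$, because $v(h)\ge0$. For large $\tau_0$, this forces $\theta v(X')\ge\Delta b$. Hence
$$\mathbb P(y\in A^\uparrow\setminus A)\le e^{-c\Delta^2b^2}.$$

**Step 3: an exponential moment, uniform in $\rho$.** Let $s:=c_2\Delta b$, where the constant $c_2$ satisfies $c_2|v|^2\le1$. Since $1-\rho\ge\theta^2/2$, property 2 gives
$$u(y)-u(x)\ge\theta v(X')-2\Lambda\Delta\theta\,w(X')+2\theta^2\Delta b .$$
Thus $e^{-s(u(y)-u(x))}\le\sqrt{V_1V_2}\le(V_1+V_2)/2$, where
$$V_1:=e^{-2s\theta v(X')-2s\theta^2\Delta b},\qquad V_2:=e^{\sigma(w(X')-a)},\qquad \sigma:=4s\Lambda\Delta\theta,\qquad a:=\frac{\theta b}{2\Lambda}.$$

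We have $\mathbb EV_1\le1$, and $V_1$ is a decreasing function of $v(X')$. Condition on the component of $X'$ that is independent of $v(X')$. An increasing and a decreasing function of one variable are negatively correlated, so
$$\mathbb E[\mathbf 1_{A^\uparrow}(y)(V_1-1)]\le0.$$

Next, $\sigma/a=8c_2\Lambda^2\Delta^2\le1$. With $\phi$ the standard normal density,
$$\mathbb E(V_2-1)_+\le\sigma\int_0^\infty ze^{\sigma z}\phi(z+a)\,dz\le\sigma e^{-a^2/2}\le\frac\sigma a\le C\Delta^2 .$$

Let $Y$ be the state after acceptance or rejection. Pointwise,
$$\mathbf 1_B(Y)\,e^{-s(u(Y)-u(x))}\le1+\mathbf 1_{A^\uparrow}(y)\Big(\frac{V_1+V_2}2-1\Big)+\mathbf 1_{A^\uparrow\setminus A}(y).\tag{A.7}$$
The expectation of the left side is therefore at most $1+C\Delta^2+e^{-c\Delta^2b^2}$.

**Step 4: iteration.** If $\kappa_1$ is small, property 3 gives $u(Y_t)-u(Y_0)\le-c\Delta b$ on the event in the lemma. Iterate Step 3 and apply Markov's inequality. The probability of the event is at most
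$$\exp\big(-c\Delta^2b^2+Ct\Delta^2+te^{-c\Delta^2b^2}\big).$$
It remains to take $c_1$ small. $\square$

**Choice of a window.** Cut $[r_*,r^*)$ into $J:=\lceil J_0\max(1,T/b^2)\rceil$ intervals of equal length $\Delta$, where $J_0$ is a large constant. Then $\Delta^2b^2$ is of order $D$.

The increments of $w$ over these intervals have norm at most $C\Delta$, and their norms sum to at least $|w(r^*)-w(r_*)|$. Hence at least $cJ$ of them have norm at least $c_0\Delta$, with $c$ and $c_0$ independent of $J_0$. One such interval $[r,r')$ satisfies
$$\sum_{k:\,r_k\in[r,r')}m_k\le\frac T{cJ}\le\frac{b^2}{cJ_0}.$$
For large $J_0$, Lemma 2 applies to this interval.

**Central lines are unlikely.** For a small constant $\kappa_2\le1$, put
$$B_k:=\{x:\|x-bh(r_k)\|\le\kappa_2\Delta b\}.$$
By (A.2), $\pi_k(B_k^c)\le Ce^{-cD}$. Take $l=n$. Call a line *central* if $x_n\in B_n$ and, for each $k<n$, all its states at stage $k$ lie in $B_k$.

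On a central line, $x_k\in B_{k-1}\cap B_k$. Therefore
$$r_k-r_{k-1}=G(h(r_k))-G(h(r_{k-1}))\le C\kappa_2\Delta.$$
Let $k_-$ and $k_+$ be the first indices with $r_k\ge r$ and $r_k\ge r'$ respectively. For small $\kappa_2$, the points $x_{k_-}$ and $x_{k_+}$ are within $\kappa_1\Delta b$ of $bh(r)$ and $bh(r')$. The part of the line between them stays in $B$, for a constant $C_1$ determined by the Lipschitz constant of $h$.

We may assume $Te^{-c_1\Delta^2b^2}\le1$. Otherwise $W\ge T\ge e^{cD}$, and both claims of the theorem are trivial. Apply Lemma 2 to the reversed line from $x_{k_+}$ to $x_{k_-}$, conditionally on $x_{k_+}$ and the $j_k$. This gives
$$\overleftarrow{\mathbb P}(\text{central})\le Ce^{-cD}.$$

**Proof of (2.1).** Let $Z_n'$ be the contribution to $Z_n$ of the lines that are central or end outside $B_n$. By (A.5), $\mathbb EZ_n'\le Cpe^{-cD}$.

Let $O_k$ be the number of states of stage $k$, seeds included, that lie outside $B_k$. If all $O_k$ vanish, then $Z_n=Z_n'$. By (A.4) and invariance, with $m_0:=0$,
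$$\mathbb E[Z_kO_k]\le CN_k(m_k+1)\,p_ke^{-cD}.$$
Suppose $Z_k\ge e^{-cD/2}p_k$ for all $k$. Then either $Z_n'\ge e^{-cD/2}p$, or $Z_kO_k\ge e^{-cD/2}p_k$ for some $k<n$. By Markov's inequality, these events have total probability at most $CWe^{-cD/2}$.

**Proof of (2.2).** Since $\mathbb EZ_n^2\ge p^2$, we may assume that $D$ is large enough for $\overleftarrow{\mathbb P}(\text{central})\le1/2$. Let $F:=\max_k\pi_k(f_k^2)\ge1$.

After $i$ reversed steps at stage $k$, the law is $(M_k^if_k)\pi_k$, and $M_k$ contracts $\mathbf L_2(\pi_k)$. A union bound and the Cauchy–Schwarz inequality give $1/2\le CW\sqrt{Fe^{-cD}}$. Hence $F\ge ce^{cD}/W^2$.

For $g,g'\ge0$, discard the diagonal terms in the double sum over chains, and iterate (A.3). This gives
$$\mathbb E[Z_k^2\eta_k(g)\eta_k(g')]\ge p_k^2\,\pi_k(g)\pi_k(g')\prod_{j\le k}(1-1/N_j).$$
The product is at least $1/e$. Stage $k$ retains at most $2W$ states, so $\eta_k(f_k)^2\ge\eta_k(f_k^2)/(2W)$. Take $g=f_k^2$ and $g'=1$ at an index attaining $F$. Then
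$$\mathbb EZ_n^2/p^2\ge\mathbb E\mathcal M_k^2\ge F/(2eW).\qquad\square$$

### A.4 Proof of Proposition 2

Now $w$ is constant and $|h(\cdot)|$ is continuous and strictly increasing. Put $a:=|h(1)|$, and fix $n>2a^2/\delta$. Choose the levels so that $|h(r_k)|=ka/n$, and take $\rho_k=(k+1)/(k+2)$.

Fix $l\le n$. Call a piece of a line *regular* if all its shakes are accepted and all its points satisfy $w(x_k)\le b(k+1)a/n$.

Under $\overleftarrow{\mathbb P}$, $x_l/b\to h(r_l)$ in probability by (A.2). The successive reversed proposals, divided by $b$, converge to
$$\frac{l(k+1)}{l+1}\,\frac an\,w,\qquad k=l-1,\dots,1.$$
The first factor lies strictly between $k$ and $k+1$. Each limit is thus a design point of a level strictly above $r_k$, so each proposal is accepted with probability tending to one. Hence $\overleftarrow{\mathbb P}(\text{regular})\to1$. By (A.5), irregular lines contribute $o(p_l)$ to $Z_l$ in mean.

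Let $\tilde f_{k-1}$ be the density with respect to $\pi_{k-1}$ of
$$\overleftarrow{\mathbb P}\big(x_k\in\cdot\,,\ (x_k,\dots,x_l)\text{ regular}\big).$$
For $k<l$, this measure is dominated by $C\gamma(\cdot\mid w>bla/n)P_\varrho$, with $\varrho=(k+1)/(l+1)$. The density of the latter with respect to $\gamma$ is at most $C(1-\varrho^2)^{-1/2}e^{w(x)^2/2}$. On the support of $\tilde f_{k-1}$ we have $0<w(x)\le b(k+1)a/n$. By Lemma 1(b),
$$\tilde f_{k-1}\le C_n\,p_{k-1}\,e^{b^2a^2(k+1)^2/(2n^2)}\le C_ne^{2a^2b^2/n}.$$
The same bound holds for $k=l$, since $\tilde f_{l-1}\le p_{l-1}/p_l$.

The regular part of $Z_l/p_l$ is the final value of the martingale $(Z_k/p_k)\,\eta_k(\mathbf 1_{\rm reg}\tilde f_k)$, where $\mathbf 1_{\rm reg}$ indicates that the line is regular so far. Its mean tends to $1$. As in (A.6), its truncated increments have second moments at most $5\sup\tilde f_k/\lceil e^{\delta b^2}\rceil$, which tends to zero. By induction on $l$, the truncation is inactive with probability tending to one, and $Z_l/p_l\to1$. $\square$

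### A.5 Functional Inequalities for the Shaker with Rejection

Here $\theta=1/b$ and $\rho>0$. Fix $0\le r\le r'\le\min(1,r+b^{-2})$. Write $A=A(r)$, $\pi=\pi^r$, $\pi'=\pi^{r'}$ and $P=P_\rho$. Let $M$ be the shaker with rejection in $A$. By Lemma 1(c), $\pi'\le C\pi$.

On $\mathbf L_2(\pi)$, $M$ is the sum of $\mathbf 1_AP\mathbf 1_A$ and a nonnegative multiplication operator. Since $P=P_{\sqrt\rho}^2$, the spectrum of $M$ lies in $[0,1]$. For a Borel set $S\subset A$, put
$$Q(S):=\int_SP(x,A\setminus S)\,\pi(dx).$$

**Lemma 3.** *We have $P(x,A)\ge c$ for all $x\in A$. Moreover,*
$$Q(S)\ge c\,\pi(S)\min\Big(1,\frac1b\sqrt{\log\frac1{\pi(S)}}\Big)\quad\text{if }0<\pi(S)\le\tfrac12,\tag{A.8}$$
$$|\pi'(S)-\pi(S)|\le C\,Q(S)\quad\text{for all }S.\tag{A.9}$$

*Proof.* **Step 1: acceptance.** Put $y=x/b$ and $\zeta=DG(\rho y)$. By (A.1), the level of the proposal is at least
$$G(\rho y)+\zeta(X')/b^2-L\|X'\|^2/(2b^4).$$
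The last term is $o(b^{-2})$ in probability, uniformly in $x$.

Concavity gives $G(\rho y)\ge\rho r\ge r-b^{-2}$. If $|\zeta|\ge\varepsilon_0/(2|g_0|)$, the event $\zeta(X')\ge2$ has probability at least $c$, and the claim follows.

Otherwise, use (A.1) at $\rho y$ to bound $G(y)$ and $G(g_0)$, and combine the two bounds with weights $\rho$ and $1-\rho$:
$$G(\rho y)\ge\rho G(y)+(1-\rho)\big(G(g_0)-\zeta(g_0)\big)\ge r+\varepsilon_0/(4b^2).$$
In this case we use the event $\zeta(X')\ge0$.

**Step 2: overlap.** Define $\iota(x):=P(x,A\setminus S)$ on $S$ and $\iota(x):=P(x,S)$ on $A\setminus S$. Then $\pi(\iota)=2Q(S)$.

If $|x-x'|\le a/b$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give $P(x,S)^2\le e^{a^2}P(x',S)$. Together with Step 1, this yields, for such $x,x'\in A$,
$$|\mathbf 1_S(x)-\mathbf 1_S(x')|\le C_a\,(\iota(x)+\iota(x')).\tag{A.10}$$

**Step 3: proof of (A.8).** Let $\mathbb B$ be the closed unit ball of $H$. A Gaussian law conditioned on a convex set satisfies the isoperimetric inequality
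$$\pi(U)=\Psi(z)\quad\Longrightarrow\quad\pi(U+\theta\mathbb B)\ge\Psi(z-\theta).$$
In finite dimension this follows from [BL96].

To pass to $E$, condition the partial sums of an orthogonal expansion of $X$ to lie in $A$. Their laws converge weakly to $\pi$, because $\gamma(\partial A)=0$ by Lemma 1(c). For compact $U$, apply the finite-dimensional inequality to open neighborhoods of $U$, and use the portmanteau theorem. Then shrink the neighborhoods, using that $U+\theta\mathbb B$ is compact. Inner regularity gives the general case.

Let $U_0:=\{\iota\ge1/(2C_a)\}$, where $C_a$ is taken at $a=1$, and let $U:=S\setminus U_0$. Then $\pi(U_0)\le CQ(S)$. By (A.10), $(U+\theta\mathbb B)\cap A\subset U\cup U_0$.

If $\pi(U_0)\ge\pi(S)/2$, we are done. Otherwise $\pi(U)=\Psi(z)\in[\pi(S)/2,\pi(S)]$ with $z\ge0$, and
$$\pi(U_0)\ge\Psi(z-\theta)-\Psi(z)\ge c\theta(1+z)\Psi(z).$$
This gives (A.8).

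**Step 4: transport between two levels.** Write $h,\xi,w,\beta$ for the values at $r$. Use the coordinates $x=bh+z+tw$, with $w(z)=0$. Under $\gamma$, the variable $\beta+t$ is standard normal and independent of $z$.

For a small constant $\delta_0$, on the box $\|z\|\le\delta_0b$, $0\le t\le3\delta_0b$ we have
$$\partial_t\,[bG(x/b)]=|\xi|+O(\|x-bh\|/b)\ge|\xi|/2 .$$
By (A.1), along each fiber the level $r$ is crossed at a point $\tau(z)\in[0,\|z\|]$. The level $r'$ is crossed at $\tau(z)+d(z)$, where
$$d(z)=d_0\big(1+O((1+\|z\|)/b)\big),\qquad d_0:=b(r'-r)/|\xi|\le C/b .$$

Let $V:=\{\|z\|\le\delta_0b,\ \tau(z)<t<2\delta_0b\}$ and $\Theta(x):=x+d(z)w$. Then $V\subset A$ and $\Theta(V)\subset A(r')$. By (A.2), both $\pi(V^c)$ and $\pi'(\Theta(V)^c)$ are at most $Ce^{-c_3b^2}$. Translation in each fiber gives
$$\int_{\Theta(V)}f\,d\pi'=\int_V(f\circ\Theta)\,\mathcal J\,d\pi,\qquad \mathcal J:=\frac{p(r)}{p(r')}\,e^{-(\beta+t)d(z)-d(z)^2/2}.$$

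On $V$, the exponent is bounded and equals $-\beta d_0+O((1+\|x-bh\|)/b)$. Taking $f=1$ and using (A.2) shows that $e^{-\beta d_0}p(r)/p(r')=1+O(1/b)$. Hence, on $V$,
$$c\le\mathcal J\le C,\qquad|\mathcal J-1|\le C(1+\|x-bh\|)/b .$$

**Step 5: proof of (A.9).** Replacing $S$ by $A\setminus S$ changes neither side. So assume $0<\nu:=\pi(S)\le1/2$.

If $\nu\le e^{-c_3b^2/2}$, then (A.8) gives $Q(S)\ge c\nu$. The claim follows from $\pi'\le C\pi$.

Otherwise, Step 4 gives
$$|\pi'(S)-\pi(S)|\le C\int_V|\mathbf 1_S\circ\Theta-\mathbf 1_S|\,d\pi+\frac Cb\int_S(1+\|x-bh\|)\,d\pi+Ce^{-c_3b^2}.$$
By (A.10), the first term is at most $C(\pi(\iota)+\pi'(\iota))\le CQ(S)$. By (A.2), the second is at most $C\nu\sqrt{\log(1/\nu)}/b$. The third is at most $C\nu/b$. In this range of $\nu$, (A.8) bounds the last two terms by $CQ(S)$. $\square$

Let $\|\cdot\|_2$ be the norm of $\mathbf L_2(\pi)$, and let $\mathcal E(f):=\pi(f\,(I-M)f)$.

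**Lemma 4.** *There is a constant $C_*$ such that, for $f\in\mathbf L_2(\pi)$,*
$$|\pi'(f)-\pi(f)|\le C_*\mathcal E(f)^{1/2},\qquad\pi'(f^2)\le\|f\|_2^2+C_*\|f\|_2\,\mathcal E(f)^{1/2}.\tag{A.11}$$
*Also $\mathcal E(f)\ge cb^{-2}\mathrm{Var}_\pi(f)$. If $f\ge0$, $\pi(f)=1$ and $\|f\|_2^2\ge4e^\lambda$ for some $\lambda\ge1$, then*
$$\mathcal E(f)\ge c\min(1,\lambda/b^2)\,\|f\|_2^2.\tag{A.12}$$

*Proof.* For integrable $g$, we have the coarea formula
$$\int_{\mathbb R}Q(\{g>t\})\,dt=\tfrac12\iint|g(x)-g(y)|\,\pi(dx)M(x,dy).$$
By the Cauchy–Schwarz inequality, this is at most $\mathcal E(f)^{1/2}$ for $g=f$, and at most $\sqrt2\,\|f\|_2\mathcal E(f)^{1/2}$ for $g=f^2$. Integrating (A.9) over level sets gives (A.11).

Integrating (A.8) in the same way gives
$$\mathcal E(g)\ge c\min(1,\lambda/b^2)\|g\|_2^2\qquad\text{whenever }g\ge0,\quad\pi(g>0)\le e^{-\lambda}\le\tfrac12 .$$
For the spectral gap, apply this to the positive and negative parts of $f$ minus a median. For (A.12), apply it to $g=(f-e^\lambda)_+$. Indeed $\mathcal E(g)\le\mathcal E(f)$ and $\|g\|_2^2\ge\|f\|_2^2-2e^\lambda$. $\square$

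### A.6 Proof of Theorems 3 and 4

Under (2.3), Lemma 1(c) gives $q_k\ge q_*$ for a constant $q_*>0$. At stage $k$, norms are taken in $\mathbf L_2(\pi_k)$.

#### A.6.1 Proof of Theorem 3

Fix $l\le n$. We first show that
$$\pi_k(u_k^2)\le Ce^{Cb^2/m^2}\qquad\text{for }1\le k\le l.\tag{A.13}$$
For $m$ below any fixed constant, this follows from $\pi_k(u_k)=1$ and $u_k\le1/p\le e^{Cb^2}$.

For larger $m$, take $\lambda:=1+Cb^2/m^2$, with $C$ so large that the factor in (A.12) is at least $C_*^2/(4m^2)$. Put $F:=4e^\lambda/q_*$. We prove $\pi_k(u_k^2)\le F$ by backward induction. The case $k=l$ is clear.

Let $\psi:=M_k^mu_k$, which is a probability density with respect to $\pi_k$. By reversibility and the induction hypothesis,
$$\|u_k\|_2^2=\pi_k(f_k\psi)=\pi_{k+1}(u_{k+1}\psi)\le\sqrt{F\,\pi_{k+1}(\psi^2)} .$$
If $\|\psi\|_2^2\le4e^\lambda$, then $\pi_{k+1}(\psi^2)\le F$, and we are done.

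Otherwise (A.12) gives $C_*\|\psi\|_2\le2m\,\mathcal E(\psi)^{1/2}$. By (A.11),
$$\pi_{k+1}(\psi^2)\le\|\psi\|_2^2+2m\,\mathcal E(\psi)\le\|u_k\|_2^2 .$$
The last inequality follows from the spectral theorem, since $x^{2m}(1+2m(1-x))\le1$ on $[0,1]$. Again we get $\|u_k\|_2^2\le F$. This proves (A.13).

For the IPS scheme, $\sigma_k^2\le\pi_k(f_k^2)=\pi_{k+1}(u_{k+1}^2)/q_k$. By (A.6), for each $l$,
$$\mathbb P\big(|\widetilde{\mathcal M}_{l-1}-1|>\varepsilon\big)\le\frac{Cn\,e^{Cb^2/m^2}}{N\varepsilon^2}.$$
Take the union of these events over $l\le n$. Outside it, induction on $l$ shows that no truncation occurs and that $|Z_l/p_l-1|\le\varepsilon$. $\square$

#### A.6.2 Proof of Theorem 4

We may assume that $m/b^2$ exceeds a large constant, since otherwise the bounds are trivial. Take $l=n$ and put $\chi_k^2:=\pi_k((u_k-1)^2)$. For $1\le k<n$, write
$$f_k-1=g_k+g_k',\qquad g_k:=\frac{\mathbf 1_{A_{k+1}}}{q_k}-1,\qquad g_k':=\frac{\mathbf 1_{A_{k+1}}(u_{k+1}-1)}{q_k}.$$
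Both terms are centered under $\pi_k$, and $\|g_k'\|_2\le C\chi_{k+1}$.

Let $\psi:=\sum_{j=0}^{m-1}M_k^jg_k$. Since $M_k$ is a positive operator, $\mathcal E(\psi)\le\pi_k(g_k\psi)$. By (A.11),
$$\pi_k(g_k\psi)=\pi_{k+1}(\psi)-\pi_k(\psi)\le C_*\mathcal E(\psi)^{1/2}.$$
Hence $\pi_k(g_k\psi)\le C_*^2$. The average of $g_k$ along a stationary chain therefore has variance at most $2\pi_k(g_k\psi)/m\le2C_*^2/m$. By Jensen's inequality, $\|K_kg_k\|_2^2$ satisfies the same bound.

The spectral gap gives $\|K_kg_k'\|_2\le Cb^2\chi_{k+1}/m$. Consequently,
$$\chi_k\le\frac C{\sqrt m}+\frac12\chi_{k+1},\qquad\sigma_k\le\frac C{\sqrt m}+C\chi_{k+1}.$$
Since $\chi_n=0$, we get $\chi_k^2\le C/m$ and $\sigma_k^2\le C/m$ for $k\ge1$. Also $\sigma_0^2/N_0\le C/m$. By (A.6) and Doob's inequality,
$$\mathbb P\Big(\max_k|\widetilde{\mathcal M}_k-1|>\varepsilon\Big)\le\frac{Cn}{m\varepsilon^2}.$$

It remains to remove the truncation. Put $e_k:=(Z_k/p_k)\,\mu_k((u_k-1)^2)$. By (A.4), $\mathbb Ee_k=\chi_k^2$, so $\mathbb P(\max_ke_k>1)\le Cn/m$. Since $1\le2u+(u-1)^2$, equation (A.3) gives
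$$Z_k/p_k\le2\mathcal M_{k-1}+e_k.$$
Outside the two exceptional events, induction on $k$ gives $Z_k\le5p_k$ and $\mathcal M_k=\widetilde{\mathcal M}_k$. This proves (2.4).

Finally, by (A.4), $\mathbb E[(Z_n/p)(\hat\Phi-\pi_n(\Phi))^2]$ is the variance of the average of $\Phi$ along a stationary chain. By the spectral gap, it is at most $Cb^2\mathrm{Var}_{\pi_n}(\Phi)/m$. Apply Markov's inequality on $\{Z_n\ge p/2\}$, and bound the complement by (2.4). This proves (2.5). $\square$

### A.7 Proof of Theorem 5

Constants may now depend on $\alpha$, $m$ and $\theta_0$. For small $\varepsilon$, define deterministic levels $r_k^-<r_k^+$ by
$$p(r_k^-)=(1+2\varepsilon)\alpha^k,\qquad p(r_k^+)=(1-2\varepsilon)\alpha^k.$$
By Lemma 1, these levels lie in $[0,1]$ for large $b$, $r_n^-\to1$, and $n\le Cb^2$. Let $\Omega_\varepsilon$ be the event in the theorem. On it, $r_k^-<\hat r_k<r_k^+$ for all $1\le k\le n$.

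Choose the window and the balls $B_k$ of Section A.3 for the levels $r_k^-$, with $T$ replaced by its upper bound $Cmb^2$. Then $\Delta$ is a small constant that does not depend on $\varepsilon$, and $D$ is of order $b^2$.

**A dominating kernel.** When $\hat r_k\in(r_k^-,r_k^+)$, the survivors lie in $A(r_k^-)$, and the kernel used at stage $k$ is dominated by
$$\overline M_k(x,dy):=\mathbf 1_{A(r_k^-)}(y)P_{\rho_k}(x,dy)+P_{\rho_k}\big(x,E\setminus A(r_k^+)\big)\,\delta_x(dy).$$
This kernel is symmetric with respect to $\gamma$ on $A(r_k^-)$.

Each $\hat r_k$ is $\mathcal F_{k-1}$-measurable, and all survivors seed the same number of chains on average. Therefore (A.5), and its analogue for a line ending at any step of a stage, remain valid as upper bounds on $\Omega_\varepsilon$. In these bounds $Z_k=\alpha^k$, $p_k$ is replaced by $p(r_k^-)$, and the reversed steps use $\overline M_k$.

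**Its excess mass.** Fix a small $\delta>0$. There are at most $C(1+\delta^2b^2)$ stages with $r_k^-\le\delta$. At those stages we bound the mass of $\overline M_k$ by $2$.

On $[\delta,1]$, the convex function $-\log p(\cdot)$ has slope at least $c\delta b^2$ for large $b$. Hence $r_k^+-r_k^-\le C\varepsilon/(\delta b^2)$ at the other stages.

Let $B'$ be a ball of radius $O(\Delta b)$ around a point $bh(r)$. In $B'$, the function $G(\cdot/b)$ has slope at least $c/b$ in the direction $w(r)$. So each line in that direction meets $B'\cap A(r_k^-)\setminus A(r_k^+)$ in a set of length at most $C\varepsilon/(\delta b)$. Along that direction the proposal has standard deviation at least $\theta_0/b$. Thus, for every $x$,
$$P_{\rho_k}\big(x,\ B'\cap A(r_k^-)\setminus A(r_k^+)\big)\le C\varepsilon/\delta .$$
In particular, $\overline M_k(x,B_k)\le1+C\varepsilon/\delta$.

In Lemma 2, build $A^\uparrow$ from $A(r_k^-)$. For the kernel $\overline M_k$, the last indicator in (A.7) becomes that of $A^\uparrow\setminus A(r_k^+)$. A point $x_0+\tau v$ of this set either has $\tau>\tau_0\Delta b$, which Step 2 covers, or lies in a strip of the kind just bounded. So the one-step bound increases by at most $C\varepsilon/\delta$.

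Altogether, the bounds for reversed lines that stay in the balls $B_k$ are multiplied by at most
$$\Xi:=\exp\big(C+C(\delta^2+\varepsilon/\delta)b^2\big).$$

**Conclusion.** On $\Omega_\varepsilon$, the expected number of central lines at level $n$ is at most $CN\Xi e^{-cb^2}$.

A line that is not central has a first state that lies outside its prescribed ball $B_k$. Reverse the line from that state. The initial mass is $\gamma(A(r_k^-)\setminus B_k)\le C\alpha^ke^{-cb^2}$, and every later reversed step lands in its ball. So the expected number of such first exits on $\Omega_\varepsilon$ is at most $CNn\,\Xi e^{-cb^2}$.

There is always a survivor at level $n$, and its line is either central or has a first exit. Hence
$$\mathbb P(\Omega_\varepsilon)\le CNn\,\Xi\,e^{-cb^2}.$$
Choosing $\delta$ small, and then $\varepsilon$ small, completes the proof. $\square$
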